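# When Is the Counter Matrix the Best Way to Identify Correlation?

Claude

*Autonomous unpublished manuscript*

## Abstract

The counter matrix of Gu and Zhang compresses a stream of pairs by merging rows and columns of its contingency table. We ask when this is the best use of memory for deciding whether the *source* of the stream is independent or $\epsilon$-far from independent.

We determine the memory needed with $N$ samples, up to logarithmic factors, for all alphabet sizes. For an $n\times n$ table with $Cn/\epsilon^2\le N\le n^2/\epsilon^2$ and any fixed $\gamma>0$, the answer is $\Theta(n^4\log N/(\epsilon^4N^2))$ bits if $N\ge n^{2+\gamma}$, and the counter matrix attains it. If $N\le n^{2-\gamma}$, the answer is $\Theta(n^2\log N/(\epsilon^4N))$ bits, and the counter matrix is too large by a factor of order $n^2/N$. Unequal alphabets have a third regime, which also gives a nearly tight lower bound for closeness testing in a stream.

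## 1 Introduction

We consider a stream of $N$ independent samples of a pair $(X,Y)\in[a]\times[b]$, where $a\ge b\ge2$. Let $P$ be the joint distribution, $Q$ the product of its unknown marginals, and $\Delta=P-Q$. After one pass, we must decide whether $\Delta=0$ or $\|\Delta\|_1\ge\epsilon$.

Gu and Zhang [1] hash the two coordinates separately and count the hashed pairs in a small *counter matrix*, from which they estimate the empirical $\ell_2$ difference. Their experiments show that this is not yet a test of the source. With $a=b=10^4$ and $N=10^6$, a dependent source has empirical difference $0.0010$ and an independent one has $0.00099$. So we ask: **how large must a counter matrix be to detect dependence behind the sampling noise, and can anything smaller do it?**

The answer involves two quantities. With $k=ab$, put

$$K=\frac{k^2}{\epsilon^4N^2},\qquad \Phi=K\cdot\frac{N+a}{N+k}.$$

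Assume that $N$ exceeds, by a constant factor, the number of samples needed with unlimited memory. We prove the following.

1. A counter matrix needs $\Theta(1+K)$ counters (Theorem 4 and Proposition 11).
2. There is a tester using $O((1+\Phi)\log N)$ bits (Theorem 4).
3. Every tester needs $\Omega(\Phi/\log k)$ bits. If $\max(N,a)\le k^{1-\gamma}$ or $N\ge k^{1+\gamma}$, it needs $\Omega_\gamma(\Phi\log N)$ bits (Theorem 9).

| Stream length | Order of $\Phi$ | Order of the counter matrix's excess, $K/\Phi$ |
|---|---|---|
| $N\le a$ | $a^2b/(\epsilon^4N^2)$ | $b$ |
| $a\le N\le ab$ | $ab/(\epsilon^4N)$ | $ab/N$ |
| $N\ge ab$ | $a^2b^2/(\epsilon^4N^2)$ | $1$ |

The remaining notation is collected below.

| Notation | Meaning |
|---|---|
| $p,q$ | Marginals of $P$, so $Q_{xy}=p_xq_y$ |
| $\lVert\cdot\rVert_1,\ \lVert\cdot\rVert$ | Entrywise $\ell_1$ and $\ell_2$ norms |
| $N_0$ | $\sqrt k/\epsilon^2+(a^2b/\epsilon^4)^{1/3}$ |
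| $A_1,A_2,\kappa$ | Sides of a counter matrix, and $\kappa=A_1A_2$ |
| $\tilde\Delta$ | The matrix $\Delta$ after hashing rows and columns |
| $S,H$ | Bits of memory, and $H=S\ln2$ |
| $M_t$ | Memory state after $t$ samples |

## 2 Related Work

### 2.1 Sketching the Empirical Difference

Indyk and McGregor [2] introduced the problem of estimating the empirical distance from independence. Later work treated several variables in $\ell_2$ [3] and gave $(1\pm\epsilon)$-approximations in $\ell_1$ [4, 5]. Like [1], these papers regard the stream as a fixed data set.

### 2.2 Testing the Source

With unlimited memory, $\Theta(N_0)$ samples are necessary and sufficient, as shown by Diakonikolas and Kane [6].

The closest work with limited memory is by Diakonikolas, Gouleakis, Kane and Rao [7]. For testing uniformity on $k$ points, they give a tester with $NS=O(k\log k/\epsilon^4)$ in a range of parameters. For testing closeness of two distributions on $a$ points, they use hashing to obtain $S=\tilde O(a^2/(\epsilon^4N^2))$. Canonne and Yang [8] give simpler algorithms for a wider range. Two gaps remain in the lower bounds of [7].

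1. The general bound is $NS=\Omega(k/\epsilon^2)$. The stronger bound $\Omega(k\log k/\epsilon^4)$ requires a short stream and a further condition on $S$.
2. For closeness, only the uniformity bounds apply. They decay as $1/N$, whereas the upper bound decays as $1/N^2$.

Corollary 10 addresses both gaps. We know of no earlier tight trade-off for independence.

Andoni, Malkin and Nosatzki [9] study two-party versions of these problems. The terms $a^2b/N^2$ and $ab/N$ already occur in the cost of their independence protocol. Their lower bound of $\tilde\Omega(a^2/N^2)$ for closeness gives each party all the samples of one distribution, so it does not apply to an interleaved stream. Acharya, Canonne and Tyagi [10] treat tests that compress each sample separately.

## 3 Preliminaries

An *$S$-bit tester* starts in a fixed state. It computes $M_t\in\{0,1\}^S$ from $M_{t-1}$, the $t$-th sample, the time $t$ and a random string. It must accept when $\Delta=0$ and reject when $\|\Delta\|_1\ge\epsilon$, each with probability at least $2/3$. Our lower bounds allow the clock and random string for free. Our upper bounds include clocks and hash seeds. Throughout, $0<\epsilon\le1/60$, and information is measured in nats.

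We use a standard consequence of the Donsker–Varadhan inequality.

**Lemma 1 (Information and conditional means).** *Let $G$ be a random vector with finitely many values, $M$ a discrete random variable, and $\beta>0$. Suppose $\ln\mathbb E e^{\beta\langle v,G\rangle}\le\beta\|v\|^2/2$ for every $v$ in the convex hull of the values of $G$. Then*

$$\mathbb E\|\mathbb E[G\mid M]\|^2\le 2I(G;M)/\beta .$$

*Proof.* For $v=\mathbb E[G\mid M=m]$, the Donsker–Varadhan inequality gives

$$\beta\|v\|^2\le \mathrm{KL}\big(\mathrm{law}(G\mid M=m)\,\big\|\,\mathrm{law}(G)\big)+\beta\|v\|^2/2.$$

Rearrange and average over $m$. ∎

We also need two elementary estimates. If $x>0$ and $\beta=\ln(1+x)$, then $\cosh\beta-1=x^2/(2+2x)\le\beta x/2$. Comparing power series gives

$$\cosh(\beta y)\le1+\beta xy^2/2\qquad(|y|\le1).\tag{1}$$

Next, throw at most $u$ balls independently and uniformly into $d$ bins, and let $c_{\max}$ be the largest load. Each load $c$ satisfies $\mathbb Ee^c\le e^{2u/d}$. Hence $\mathbb E\exp((c_{\max}-2u/d)_+)\le1+d$, and Jensen's inequality gives

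$$\mathbb E(c_{\max}-2u/d)_+\le\ln(1+d).\tag{2}$$

## 4 Sampled Cell Algorithm

The idea is to **let the first samples choose a few cells, and follow only those cells, their rows and their columns**. Comparing a short stored sample with a long one comes from [7]. The weights below are the flattening weights of [6]. We compute them last, so they are needed only at the stored cells.

A draw from $Q$ is obtained by pairing the first coordinate of one sample with the second coordinate of the next. Every step uses fresh samples.

> **Algorithm 1.** Input: $1\le m\le R$. Set $f_1=\min(a,R)$, $f_2=\min(b,R)$ and $T_0=\epsilon^2/(1280k)$.
>
> 1. Take $\mathrm{Poi}(m)$ draws from $P$ and, independently, $\mathrm{Poi}(m)$ draws from $Q$. Store the cells hit. Let $D_{xy}$ be the first count minus the second.
> 2. Repeat with mean $R$, recording the differences $D'_{xy}$ only at stored cells.
> 3. In $\mathrm{Poi}(f_1)$ samples, count the occurrences $F_x$ of each stored row. In $\mathrm{Poi}(f_2)$ more, count the occurrences $F'_y$ of each stored column.
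> 4. Put $w_{xy}=1/((1+F_x)(1+F'_y))$. Reject if $\Upsilon=\sum_{x,y}w_{xy}D_{xy}D'_{xy}$ is at least $mRT_0/2$.
>
> If any of the six Poisson sample sizes exceeds 100 times its mean, accept instead.

One run reads at most $800R$ samples and stores $O(\min(m,k))$ cells.

### 4.1 Analysis

We establish two facts:

- Algorithm 1 separates the two cases (Lemma 2).
- A counter matrix retains a definite part of the $\ell_1$ difference (Lemma 3).

**Lemma 2 (One run).** *There is an absolute constant $C_1\ge1$ with the following property. Put $f=f_1f_2$, and suppose*

$$m\ge C_1\frac kf\left(\frac{k}{\epsilon^4R}+\frac1{\epsilon^2}\right).\tag{3}$$

*Then Algorithm 1 rejects with probability at most $1/400$ if $\Delta=0$, and at least $1/3$ if $\|\Delta\|_1\ge\epsilon$. This does not require $a\ge b$.*

*Proof.* Choose $C_1$ so that (3) implies

$$\frac1{fmRT_0^2}+\frac1{fmT_0}\le\frac1{6400}.$$

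Ignore the cutoff on sample sizes for now. Define the counts at all cells; this leaves $\Upsilon$ unchanged, since $D$ vanishes off the stored cells. The variables $D_{xy},D'_{xy}$ are independent of each other and of the weights. At each cell,

$$\mathbb E[DD']=mR\Delta^2,\qquad \operatorname{Var}[DD']=mR(P+Q)^2+mR(m+R)(P+Q)\Delta^2 .$$

Since $\mathbb E[1/(1+\mathrm{Poi}(\lambda))]\le1/\lambda$, we also have $\mathbb E[w_{xy}Q_{xy}]\le1/f$.

*Independent case.* Here $\mathbb E\Upsilon^2=4mR\,\mathbb E\sum w^2Q^2\le4mR/f$, because $w\le1$. The rejection probability is at most $16/(fmRT_0^2)\le1/400$.

*Dependent case.* Cells with $P\gg Q$ can make the variance too large. We therefore apply Chebyshev's inequality only on

$$\mathcal G=\{(x,y):\Delta_{xy}<0,\ w_{xy}Q_{xy}\le40/f\}.$$

The negative cells carry half of $\|\Delta\|_1$, and each is excluded with probability at most $1/40$. Thus $\sum_{\mathcal G}|\Delta|\ge\epsilon/4$ with probability at least $0.95$. Also $\mathbb E\sum1/w=(a+f_1)(b+f_2)\le4k$, so $\sum1/w\le80k$ with probability at least $0.95$. When both events hold, Cauchy–Schwarz gives

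$$T:=\sum_{\mathcal G}w\Delta^2\ge T_0.$$

Fix such weights. The part $\Upsilon_{\mathcal G}$ of the sum has mean $mRT$. Since $P+Q\le2Q$ on $\mathcal G$, its variance is at most $160(mR+mR^2T)/f$. Therefore

$$\Pr[\Upsilon_{\mathcal G}<mRT/2]\le\frac{640}{f}\left(\frac1{mRT^2}+\frac1{mT}\right)\le0.1 .$$

For the remaining cells, condition on all the values $|D|$ and $|D'|$. For $j\ge1$, the events $D=j$ and $D=-j$ have probabilities in the ratio $P^j:Q^j$, and the same holds for $D'$. So the two signs at a cell lean in the same direction. The nonzero products $DD'$ thus have independent signs, each positive with probability at least $1/2$. Their weighted sum stochastically dominates a symmetric variable. It is nonnegative with probability at least $1/2$, independently of $\Upsilon_{\mathcal G}$.

The cutoff occurs with probability at most $0.06$. The rejection probability is therefore at least $0.9\cdot0.9\cdot0.5-0.06>1/3$. ∎

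For the counter matrix, let $A_1\le a$ and $A_2\le b$ be powers of two, both at least 2. Write each hash function as $h_i=(g_i,s_i)$, with values in $[A_i/2]\times\{\pm1\}$. Choose the four component functions independently, each uniform and 4-wise independent. Their seeds take $O(\log k)$ bits.

The hashed source has difference matrix $\tilde\Delta$, which is zero if $\Delta$ is. The next lemma is a product form of domain compression [11].

**Lemma 3 (Surviving difference).** *With probability at least $1/64$,*

$$\|\tilde\Delta\|_1\ge\tfrac1{600}\sqrt{\kappa/k}\,\|\Delta\|_1 .$$

*Proof.* The fibres of $(g_1,g_2)$ divide the table into blocks. For a block $E$, let $\Delta_E$ be the restriction of $\Delta$, and put $\Gamma_E=\sum_{(x,y)\in E}s_1(x)s_2(y)\Delta_{xy}$. This is a signed sum of the four entries of $\tilde\Delta$ belonging to $E$. Hence $\|\tilde\Delta\|_1\ge\sum_E|\Gamma_E|$.

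Given the blocks, $\mathbb E\Gamma_E^2=\|\Delta_E\|^2$ and $\mathbb E\Gamma_E^4\le9\|\Delta_E\|^4$, by the moment bound of [3] for products of 4-wise independent signs. By Paley–Zygmund, $|\Gamma_E|\ge\|\Delta_E\|/2$ with probability at least $1/16$. Call $E$ *good* if this holds and $|E|\le18k/\kappa$.

The block containing a given cell has expected size at most $(1+2a/A_1)(1+2b/A_2)\le9k/\kappa$. It is therefore good with probability at least $1/32$. It follows that, with probability at least $1/64$, good blocks carry at least $1/64$ of $\|\Delta\|_1$. Each good block satisfies $|\Gamma_E|\ge\|\Delta_E\|_1/(2\sqrt{18k/\kappa})$, and $128\sqrt{18}<600$. ∎

### 4.2 Implementation

Algorithm 1 can be run on the original stream or on the hashed stream. In the second case, its arrays are differences and margins of counter matrices.

**Theorem 4 (Upper bounds).** *There is an absolute constant $C$ such that, for $N\ge CN_0$:*

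1. *there is a tester that sees only hashed samples and uses counter matrices with $O(1+K)$ counters;*
2. *there is a tester using $O((1+\Phi)\log N)$ bits.*

*Proof.* A constant number $B$ of independent runs distinguishes rejection probability at most $1/400$ from rejection probability at least $1/192$. Set $R=N/(800B)$. For large $C$ we have $R\ge b$ and

$$b\min(a,R)\ge C_2\frac{k^2}{\epsilon^4R^2},\tag{4}$$

where $C_2$ can be made as large as we wish by increasing $C$.

For part 1, put $\kappa_0=(2C_1\cdot600^2)^2k^2/(\epsilon^4R^2)$. By (4), we may assume $b\min(a,R)\ge4\kappa_0$. Start from $A_1=A_2=2$ and double one side at a time. This produces

$$A_1\le\min(a,R),\qquad A_2\le b,\qquad \kappa_0\le\kappa\le\max(4,2\kappa_0).$$

Run Algorithm 1 on the hashed stream with $m=R$ and distance $\epsilon'=\epsilon\sqrt{\kappa/k}/600$. For this table $f=\kappa$, and $R\ge2C_1\sqrt\kappa/\epsilon'^2$ implies (3). By Lemmas 2 and 3, an $\epsilon$-far source is rejected with probability at least $1/192$. Repeat $B$ times with fresh hash functions.

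For part 2, note that $\log k=O(\log N)$. If $N>k$, then $K\le2\Phi$ and part 1 suffices. If $N\le k$, use the original stream with $m=2C_1k^2/(\epsilon^4Rf)$. Condition (3) holds because $R\le k$, and (4) gives $m\le R$. Finally $1\le m=O(\Phi)$. ∎

## 5 Lower Bounds

### 5.1 Generating Hard Sources

We use paired perturbations in the style of Paninski [12]. Put $a'=\lfloor a/2\rfloor$, $b'=\lfloor b/2\rfloor$ and $d=a'b'$, so that $k/9\le d\le k/4$. Divide the table into $2\times2$ *tiles* indexed by $\ell=(i,j)\in[a']\times[b']$. A leftover row or column gets probability zero.

Let $\mu$ be a distribution on $[a']$, and let $\theta\in[-1,1]^d$. In tile $(i,j)$, give each diagonal cell probability $\mu_i(1+\theta_{ij})/(4b')$, and each other cell probability $\mu_i(1-\theta_{ij})/(4b')$. The marginals do not depend on $\theta$, and

$$\|\Delta\|_1=\sum_{i,j}\frac{\mu_i}{b'}|\theta_{ij}|.\tag{5}$$

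A sample consists of a tile $L_t=(i_t,j_t)$, a sign $U_t$ of mean $\theta_{L_t}$, and a fair choice between two cells. We absorb the fair choice into the tester's random string, and write $Z_t=(L_t,U_t)$.

We will choose $(\mu,\theta)$ at random so that (5) is at least $\epsilon$ with probability at least $0.89$. This is the *dependent experiment*. The *independent experiment* has the same law of $\mu$, with $\theta=0$. A tester's rejection probabilities in the two experiments differ by at least $0.89\cdot\frac23-\frac13>\frac14$. Fix its random string so that this gap remains. The tester is now deterministic.

### 5.2 Measuring Progress

As in [7], a tester gains evidence only to the extent that its memory predicts the next sample. We allow side information $O_t$ subject to three conditions:

- $O_0$ has the same law in both experiments.
- $O_{t+1}$ is a function of $(O_t,L_{t+1})$.
- Given $(O_t,M_t,\theta)$, the law $\pi_t$ of $L_{t+1}$ depends only on $O_t$, in the same way in both experiments.

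**Lemma 5 (Prediction is necessary).** *With expectations taken in the dependent experiment,*

$$\sum_{t=0}^{N-1}\mathbb E\sum_\ell\pi_t(\ell)\,\mathbb E[\theta_\ell\mid O_t,M_t]^2\ge\frac18 .$$

*Proof.* Consider the KL divergence of the dependent law of $(O_t,M_t)$ from its independent law. It starts at zero, and by Pinsker's inequality it ends at $1/8$ or more.

Adjoining $L_{t+1}$ does not change it. Given also $L_{t+1}=\ell$, the next sign has mean $\mathbb E[\theta_\ell\mid O_t,M_t]$ in the first experiment and is fair in the second. A sign of mean $y$ has divergence at most $y^2$ from a fair sign. The chain rule and data processing now bound each increase by the corresponding summand. ∎

### 5.3 Uniform Marginals

Take $\mu$ uniform. Let $e_\ell$ denote the standard basis vectors of $\mathbb R^d$, and define the accumulated sampling noise

$$W_t=\sum_{s\le t}(U_s-\theta_{L_s})e_{L_s}.$$

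The following lemma limits how much of this noise a small memory can retain.

**Lemma 6 (Remembered noise).** *Fix $\theta$ and $t\le N$, and put $V=\mathbb E\|\mathbb E[W_t\mid M_t]\|^2$. Then:*

1. *$V\le2H(2N/d+\ln(1+d))$.*
2. *$V\le16r^2H/\ln(1+d/N)+2d(N/d)^{r+1}$ for every integer $r\ge1$.*
3. *If $[d\ln(1+d),N]$ contains $J\ge1$ powers of two, then $V\le48NH/(dJ)$.*

The proof is in the appendix. We now choose a prior under which predicting the next sample requires remembering this noise.

**Lemma 7 (Bounds for uniform marginals).** *For each fixed $\gamma>0$, every tester satisfies*

$$
S=\begin{cases}
\Omega\!\left(\dfrac{k^2}{\epsilon^4N(N+k\log k)}\right)&\text{for all }N,\\[3mm]
\Omega_\gamma\!\left(\dfrac{k\log k}{\epsilon^4N}\right)&\text{if }N\le k^{1-\gamma},\\[3mm]
\Omega_\gamma\!\left(\dfrac{k^2\log N}{\epsilon^4N^2}\right)&\text{if }N\ge k^{1+\gamma}.
\end{cases}
$$

*Proof.* Let the variables $(1+\theta_\ell)/2$ be independent $\mathrm{Beta}(\nu,\nu)$, with $\nu=(60\epsilon)^{-2}\ge1$. Since

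$$\int_{-1}^1(1-x^2)^{\nu-1}dx\ge\int_{|x|\le\nu^{-1/2}}(1-\nu x^2)\,dx=\frac4{3\sqrt\nu},$$

the density of $\theta_\ell$ is at most $3\sqrt\nu/4$. Thus $\Pr[|\theta_\ell|<2\epsilon]\le1/20$. With probability at least $0.9$, at least half the tiles have $|\theta_\ell|\ge2\epsilon$, and then (5) is at least $\epsilon$.

If tile $\ell$ has received $c$ signs with sum $D$, the posterior mean of $\theta_\ell$ is $D/(2\nu+c)$. The $\ell$-th coordinate of $W_t$ is $D-c\theta_\ell$. This gives the identity

$$\mathbb E[W_t\mid Z_1,\dots,Z_t]=2\nu\,\mathbb E[\theta\mid Z_1,\dots,Z_t].$$

Since $M_t$ is a function of these samples, the tower property and Jensen's inequality yield

$$4\nu^2\,\mathbb E\|\mathbb E[\theta\mid M_t]\|^2\le\mathbb E\|\mathbb E[W_t\mid M_t,\theta]\|^2 .$$

Apply Lemma 5 with no side information and $\pi_t=1/d$. For some $t$ and $\theta$, it follows that $V\ge d\nu^2/(2N)$.

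Part 1 of Lemma 6 now gives the first bound. That bound also implies the other two when $\max(k,N)$ is bounded in terms of $\gamma$, so assume this maximum is large.

If $N\le k^{1-\gamma}$, then $N/d\le k^{-\gamma/2}$. Part 2 with $r=\lceil4/\gamma\rceil$ gives $V=O_\gamma(S/\log k)$, using $S\ge1$. If $N\ge k^{1+\gamma}$, part 3 applies with $J=\Omega_\gamma(\log N)$. ∎

### 5.4 A Hidden Marginal

When $N\ll a$, heavy independent rows can conceal light dependent rows. This construction is familiar from sample lower bounds [6, 13]. The difficulty here is that the tester can also learn about the marginal as it reads. We remove this effect by revealing all row counts of a longer stream, while keeping their future order hidden.

**Lemma 8 (Short streams).** *If $N\le a/1000$, every tester has*

$$S=\Omega\!\left(\frac{a^2b\log b}{\epsilon^4N^2}\right).$$

*Proof.* Put $\rho=16N/a'\le1/20$ and $\delta=21\epsilon$. Independently for each $i\in[a']$, make one of two choices:

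- With probability $\rho$, index $i$ is *heavy*. Set $\lambda_i=1$ and $\theta_{ij}=0$ for all $j$.
- Otherwise it is *light*. Set $\lambda_i=\rho$, and choose the $\theta_{ij}$ independently and uniformly from $\{\pm\delta\}$.

Let $\mu$ be proportional to $\lambda$. With probability at least $0.9$, at most $10\rho a'\le a'/2$ indices are heavy. The light indices then have $\mu$-mass at least $1/21$, so (5) is at least $\epsilon$.

*Side information.* Draw independent counts $c_i\sim\mathrm{Poi}(\lambda_i)$ and condition on $\sum c_i\ge2N$. Since $\sum\lambda_i\ge16N$, the excluded event has probability at most $4^Ne^{-8N}<0.002$. So (5) is still at least $\epsilon$ with probability at least $0.89$.

Arrange $c_i$ copies of each $i$ in uniformly random order, and use the first $N$ as $i_1,\dots,i_N$. Given $\lambda$ and $\sum c_i$, these are independent draws from $\mu$, as required. Take $O_t=(c,i_1,\dots,i_t)$. The conditions of Lemma 5 hold, with

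$$\pi_t(i,j)=\frac{c_i-\#\{s\le t:i_s=i\}}{(\sum_{i'}c_{i'}-t)\,b'}\le\frac{c_i}{Nb'}.$$

*Posterior means.* Let $g=\mathbb E[\theta\mid O_t,Z_1,\dots,Z_t]$. Given $c$, the rows of $\theta$ are independent, and the odds that $i$ is light are

$$\frac{(1-\rho)e^{-\rho}\rho^{c_i}}{\rho e^{-1}}\le e\rho^{c_i-1}.$$

The observed signs multiply these odds by at most $2^{c_i}$. If $i$ is light and the signs in tile $(i,j)$ sum to $D$, the posterior mean of $\theta_{ij}$ is $\delta\tanh(D\operatorname{artanh}\delta)$. Its absolute value is at most $\delta^2|D|$. Thus $g$ vanishes on unseen tiles, and for $c_i\ge2$,

$$|g_{ij}|\le e\,2^{c_i}\rho^{c_i-1}c_i\delta^2\le\frac\sigma{c_i},\qquad\text{where }\sigma=44\rho\delta^2 .$$

The last inequality holds at $c_i=2$, and $2^cc^2\rho^{c-1}$ decreases thereafter.

An index with $c_i\le1$ contributes nothing to Lemma 5. Either it is unseen, so its posterior means vanish, or it will not appear again. Define $G_{ij}=\sqrt{c_i}\,g_{ij}/\sigma$ for $c_i\ge2$, and $G_{ij}=0$ otherwise. Lemma 5 gives

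$$\frac18\le\frac{\sigma^2}{Nb'}\sum_{t<N}\mathbb E\|\mathbb E[G\mid O_t,M_t]\|^2,\tag{6}$$

where $G$ depends on $t$.

*Using the memory bound.* Fix $O_t$, and put $\beta=\ln(1+b')$. Negating $\theta_\ell$ and all signs in tile $\ell$ preserves the joint law. It negates $G_\ell$ and leaves the other coordinates unchanged. Also $|G_{ij}|\le1/\sqrt{c_i}$ on seen tiles. Hence, for $v\in[-1,1]^d$,

$$\mathbb Ee^{\beta\langle v,G\rangle}=\mathbb E\prod_\ell\cosh(\beta v_\ell G_\ell)\le\mathbb E\prod_{s\le t}\cosh\frac{\beta v_{i_sj_s}}{\sqrt{c_{i_s}}}.$$

The $j_s$ are still independent and uniform, and each $i$ occurs at most $c_i$ times. By (1) with $x=b'$, the right side is at most

$$\prod_{s\le t}\Big(1+\frac\beta{2c_{i_s}}\sum_jv_{i_sj}^2\Big)\le e^{\beta\|v\|^2/2}.$$

Lemma 1 bounds each summand in (6) by $2H/\beta$. Therefore $H\ge b'\ln(1+b')/(16\sigma^2)$, which is the claim. ∎

Combining the two constructions gives the main result.

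**Theorem 9 (Memory needed to test independence).** *Every tester has $S=\Omega(\Phi/\log k)$. For fixed $\gamma>0$, suppose that $\max(N,a)\le k^{1-\gamma}$ or $N\ge k^{1+\gamma}$. Then every tester has $S=\Omega_\gamma(\Phi\log N)$. If also $CN_0\le N\le k/\epsilon^2$, the least possible memory is*

$$\Theta_\gamma\!\left(\frac{k^2}{\epsilon^4N^2}\cdot\frac{N+a}{N+k}\cdot\log N\right)\text{ bits}.$$

*Proof.* If $N>a/1000$, then $\Phi=O(k^2/(\epsilon^4N(N+k)))$, and Lemma 7 gives the lower bounds. Otherwise $\Phi\le2a^2b/(\epsilon^4N^2)$, and Lemma 8 gives $S=\Omega(\Phi\log b)$. In this case $a\le k^{1-\gamma}$ implies $\log b\ge\gamma\log k\ge\gamma\log N$.

Finally, $N\le k/\epsilon^2$ implies $\Phi\ge1/2$, so Theorem 4 supplies the matching upper bound. ∎

**Corollary 10 (Uniformity and closeness).**

1. *The three bounds of Lemma 7 hold for testing uniformity on $k$ points, for even $k$.*
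2. *Suppose each sample comes from one of two unknown distributions on $[a]$, chosen by a visible fair coin. Testing whether they are equal or $\epsilon$-far in $\ell_1$ requires $\Omega(a^2/(\epsilon^4N^2\log a))$ bits. For $N\le a/1000$, it requires $\Omega(a^2/(\epsilon^4N^2))$ bits.*

*Proof.* For part 1, apply the proof of Lemma 7 to the pairs $(L,U)$, with $d=k/2$. Their law is at distance $\sum|\theta_\ell|/d$ from uniform.

For part 2, take $b=2$ in Lemmas 7 and 8. In both constructions $Y$ is a fair coin, and the two conditional laws of $X$ are at distance $2\|\Delta\|_1$. ∎

### 5.5 Comparison with the Counter Matrix

It remains to show that $K$ is the true cost of the counter matrix, however its contents are processed. This is the chi-square argument of [10], applied to our tiles.

**Proposition 11 (Counters needed).** *Suppose each sample is mapped to one of at most $\kappa$ cells. The maps may be random and may change with time, but are chosen independently of the data. A tester that sees only the maps and the resulting cells needs $\kappa=\Omega(K)$, even with unlimited memory.*

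*Proof.* Fix the maps. Take $\mu$ uniform and $\theta=\epsilon z$, where $z$ is a uniform sign vector. Relative to the independent source, a sample has density $1+\epsilon\sum_\ell z_\ell\phi_\ell$. Here the functions $\phi_\ell=U\mathbf 1_{L=\ell}$ are centered and orthogonal, with squared norm $1/d$.

The $t$-th map replaces this density by its conditional expectation, which is an orthogonal projection of rank at most $\kappa$. The Gram matrix $\Sigma_t$ of the projected $\phi_\ell$ has rank at most $\kappa$ and eigenvalues at most $1/d$. So $\Sigma=\epsilon^2\sum_t\Sigma_t$ satisfies $\|\Sigma\|\le\epsilon^2N\sqrt\kappa/d$.

Suppose this bound is at most $1/2$. With $z'$ an independent copy of $z$, the chi-square divergence between the two experiments satisfies

$$1+\chi^2=\mathbb E\prod_t(1+\epsilon^2z^\top\Sigma_tz')\le\mathbb Ee^{z^\top\Sigma z'}\le\det(\mathrm{Id}-\Sigma^2)^{-1/2}\le(1-\|\Sigma\|^2)^{-1/2}.$$

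The determinant arises by replacing each sign vector in turn by a standard Gaussian vector, using $\cosh x\le e^{x^2/2}$. The total variation distance is then at most $\sqrt{\chi^2}/2<1/3$ for every choice of maps, so no tester exists. Hence $\kappa>d^2/(4\epsilon^4N^2)$. ∎

For example, take $a=b=n$, constant $\epsilon$ and $N=n^{3/2}$, which is the scaling of the experiments in [1]. A counter matrix needs $\Theta(n)$ counters, while Algorithm 1 follows $O(\sqrt n)$ cells.

## 6 Conclusion

The counter matrix should be judged by the number of samples per cell of the original table.

1. **Many samples per cell.** For feasible stream lengths with $k^{1+\gamma}\le N\le k/\epsilon^2$, no one-pass tester improves on its memory by more than a constant factor.
2. **Fewer samples than cells.** Following sampled cells saves a factor of order $\min(b,k/N)$. This is optimal up to logarithmic factors, and up to a constant when $\max(N,a)\le k^{1-\gamma}$.

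When $\max(N,a)=k^{1+o(1)}$, our bounds differ by a factor of at most $O(\log^2k)$. Proposition 11 concerns one counter matrix per sample, and does not cover joint decoding of several matrices fed the same samples. Such algorithms remain subject to Theorem 9. We have not optimized the constants.

## Appendix

Here we prove Lemma 6. The vector $\theta$ is fixed, so the samples are independent.

**Part 1.** Condition on the tiles $L_1,\dots,L_t$, and let $c_{\max}$ be their largest multiplicity. Hoeffding's lemma gives

$$\ln\mathbb Ee^{\langle v,W_t\rangle}\le c_{\max}\|v\|^2/2 .\tag{7}$$

For $t\ge1$, apply Lemma 1 with $\beta=1/c_{\max}$. Additional conditioning can only increase the mean squared norm of a conditional expectation. Thus $V\le2H\,\mathbb Ec_{\max}$, and (2) finishes the proof.

**Part 2.** Let $c_\ell$ be the multiplicity of tile $\ell$, and put $G_\ell=(W_t)_\ell\mathbf 1_{c_\ell\le r}/(2r)$. Given the tiles, these variables are independent, centered and bounded by 1. They vanish on unseen tiles. With $\beta=\ln(1+d/N)$ and $v\in[-1,1]^d$, estimate (1) gives

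$$\mathbb Ee^{\beta\langle v,G\rangle}\le\mathbb E\prod_{s\le t}\cosh(\beta v_{L_s})\le\left(1+\frac{\beta\|v\|^2}{2N}\right)^t\le e^{\beta\|v\|^2/2}.$$

By Lemma 1, $\mathbb E\|\mathbb E[G\mid M_t]\|^2\le2H/\beta$. The discarded part satisfies

$$\mathbb E\|W_t-2rG\|^2\le\sum_\ell\mathbb E[c_\ell\mathbf 1_{c_\ell>r}]\le\sum_\ell\mathbb E[c_\ell(c_\ell-1)\cdots(c_\ell-r)]\le d(N/d)^{r+1}.$$

Combine these using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$.

**Part 3.** To remember the total noise, the memory must hold information about samples of many different ages at once. Charging separately for each scale of age is an idea from the coin problem [14] and from frequency moment lower bounds [15].

Extend time to all integers. Outside $[1,t]$, let the samples be blank, the noise zero and the state unchanged. For a power of two $u\in[d\ln(1+d),N]$ and a time $\tau$, consider the window $(\tau-2u,\tau-u]$. Let $Z_{u,\tau}$ be its samples and $W_{u,\tau}$ its noise. Define

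$$Y_{u,\tau}=\mathbb E[W_{u,\tau}\mid M_{\tau-2u},M_\tau],\qquad I_{u,\tau}=I(Z_{u,\tau};M_\tau\mid M_{\tau-2u}).$$

*(a) The scales share one memory.* The conditional law of $(Z_{u,\tau},M_\tau)$ given all samples up to time $\tau-2u$ depends only on $M_{\tau-2u}$. So $I_{u,\tau}$ is unchanged if we condition on all those samples. For fixed $\tau$, the windows for different $u$ are disjoint. The chain rule gives

$$\sum_uI_{u,\tau}\le H.\tag{8}$$

*(b) One window.* Condition on $M_{\tau-2u}$ and on the tiles in the window. Let $c_{\max}$ be their largest multiplicity, and let $\iota$ be the resulting mutual information between the window's signs and $M_\tau$. Then $\iota\le H$ and $\mathbb E\iota\le I_{u,\tau}$. Applying (7) to the window, followed by Lemma 1 and (2), gives

$$\mathbb E\|Y_{u,\tau}\|^2\le2\,\mathbb E[c_{\max}\iota]\le\frac{4u}dI_{u,\tau}+2H\ln(1+d).\tag{9}$$

*(c) Adding windows.* Fix a residue $j$ modulo $2u$, and let $W^{(j)}=\sum_{\tau\equiv j}W_{u,\tau}$. Condition on all states $M_\tau$ with $\tau\equiv j$. These include $M_t$, because the state is constant after time $t$.

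This conditioning restricts each independent segment $(\tau-2u,\tau]$ separately, through its two endpoint states. The conditional mean of $W^{(j)}$ is therefore $\sum_{\tau\equiv j}Y_{u,\tau}$. Each term has mean zero given the samples before its segment, and those samples determine all earlier terms. So the terms are orthogonal, and

$$\mathbb E\|\mathbb E[W^{(j)}\mid M_t]\|^2\le\sum_{\tau\equiv j}\mathbb E\|Y_{u,\tau}\|^2 .$$

Each sample lies in exactly $u$ windows, so $W_t=\frac1u\sum_jW^{(j)}$. Only $1\le\tau\le3N$ can contribute. Cauchy–Schwarz over the $2u$ residues and (9) give

$$V\le\frac2u\sum_{\tau=1}^{3N}\mathbb E\|Y_{u,\tau}\|^2\le\frac8d\sum_{\tau=1}^{3N}I_{u,\tau}+\frac{12NH\ln(1+d)}u .$$

Sum over the $J$ values of $u$. By (8) and $\sum_u1/u\le2/(d\ln(1+d))$, we obtain $JV\le48NH/d$. ∎
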